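# Learning Boltzmann Curves without Teleportation: Exact Solution of the Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural samplers reach a Boltzmann density by learning a velocity field $v_t$ along a curve of energies $f_t$. For the linear interpolation, this field can be exponentially large in the height of the energy barriers. Máté and Fleuret found that the problem disappears when $f_t$ is trained together with $v_t$, but it was unknown why, and which curve is learned. We answer both questions for population gradient descent in function space. The key observation is that joint training is a mirror descent on a convex problem. For the absolute residual loss on the torus, we solve the dynamics exactly through a double obstacle problem. The loss vanishes after a finite time that grows at most linearly in the barrier height, whereas the linear interpolation can need exponential time. The learned curve is the unique solution of a mean-field planning problem, and its velocity field is smooth, of minimal norm and polynomially bounded at every point. For the squared loss, also on $\mathbb R^d$, we prove global convergence with arbitrarily small weight decay. No Poincaré inequality is assumed.

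## 1 Introduction

We study samplers for a Boltzmann density $\rho_D\propto e^{-f_D}$ that start from a latent density $\rho_Z\propto e^{-f_Z}$ and follow an ODE $\partial_t\varphi_t=v_t(\varphi_t)$. The field is trained so that, together with a curve $\rho_t\propto e^{-f_t}$ from $\rho_Z$ to $\rho_D$, it solves
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0. \tag{1}$$

Chemseddine et al. (2025) proved that the linear interpolation $f_t=(1-t)f_Z+tf_D$ admits a solution with
$$\int_0^1\|v_t\|_{L_2(\rho_t)}^2\,dt\le K\,J, \tag{2}$$
where $J$ is the Fisher–Rao action of the curve and $K$ is a Poincaré constant along it. For multimodal targets, $K$ is exponentially large. Their example of a "teleportation of mass" shows that the velocity can indeed explode.

The *learned interpolation* of Máté and Fleuret (2023) uses
$$f_t=(1-t)f_Z+tf_D+t(1-t)\psi_t$$
and trains $(\psi_t,v_t)$ jointly on the residual of (1). Nothing in this loss discourages teleportation, since the linear interpolation with its exploding field is still a global minimizer. Nevertheless, training finds good curves. Chemseddine et al. left open whether the learned curve is well behaved and whether its velocity field is optimal. We show that, for idealized training, both properties are consequences of gradient descent itself.

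**Contributions.**

1. We show that joint training in the $L_2(\rho_t)$ geometry is a mirror descent on a convex loss. The mirror potential is the kinetic action plus $\varepsilon$ times the relative entropy, where $\varepsilon$ is the ratio of the two learning rates.
2. For the absolute loss on the torus, we determine the entire training trajectory. Without any regularization, it reaches the solution of a mean-field planning problem in finite time, see Theorem 1.
3. We prove that the learned velocity does not explode. In particular, (2) holds with $\varepsilon/3$ in place of $K$, up to an additive multiple of $W_2^2(\rho_Z,\rho_D)$, see Theorem 2.
4. For superlinear convex losses, including the squared loss on $\mathbb R^d$, we prove a convergence rate free of Poincaré constants. Vanishing weight decay selects the same curve, see Theorem 3.

**Related Work.** Exponential lower bounds for the linear interpolation were also obtained by Chehab et al. (2025) and Guo et al. (2026). The closest result on training is due to Chen and Liu (2026), who analyze the population gradient flow of $v_t$ along a *fixed* curve. They prove fast convergence under a uniform Poincaré inequality and exponentially slow convergence for a Gaussian mixture. We use their geometry and let the curve move as well.

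Maurais et al. (2025) suggested that the learned interpolation is implicitly regularized. As an explicit counterpart they formulated a mean-field game, which is our problem (9) with a penalty in place of the terminal constraint. Theorem 1 proves that training selects the solution of (9).

Our proofs draw on several known ideas. Convexity in density and momentum goes back to Benamou and Brenier (2000), and to Chizat et al. (2018) for general source terms. For mirror descent, its continuous form and its implicit bias, see Chen and Teboulle (1993), Alvarez et al. (2004) and Gunasekar et al. (2018). Briani et al. (2011) solved the Hilbert space gradient flow of $\int|\nabla\cdot v|$ by a linear obstacle problem. The reduction of mean-field games to an elliptic equation in space and time, and the Bernstein argument we adapt, are due to P.-L. Lions and were developed by Muñoz (2022) and Porretta (2023).

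## 2 Training Flows of Boltzmann Curves

### 2.1 General Background

Let $\Omega$ be $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$. We write $\iint$ for integration over $Q=[0,1]\times\Omega$, and $\nabla$ for the gradient in $x$. The energies $f_Z,f_D$ are smooth, and their Hessians have operator norm at most $\Lambda>0$. On the torus, $H>0$ denotes a bound on their oscillations, and hence on all barrier heights.

Let $\bar\rho_t\propto\rho_Z^{1-t}\rho_D^t$ be the normalized linear interpolation. Its Fisher–Rao action is
$$J=\int_0^1\operatorname{Var}_{\bar\rho_t}(f_D-f_Z)\,dt=\mathrm{KL}(\rho_Z|\rho_D)+\mathrm{KL}(\rho_D|\rho_Z).$$
On $\mathbb R^d$ we assume that $J$ and the second moments of $\rho_Z,\rho_D$ are finite.

**The loss.** We write the learned curve as $\rho_t=\bar\rho_t\,e^{-t(1-t)\psi_t}$. Its residual is
$$r=\partial_t\log\rho+\langle\nabla\log\rho,v\rangle+\nabla\cdot v .$$
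Up to sign, this is the usual residual $\partial_tf_t-C_t+\langle\nabla f_t,v_t\rangle-\nabla\cdot v_t$, with $C_t=\mathbb E_{\bar\rho_t}[f_D-f_Z]$ set to its correct initial value. Later changes of the intermediate normalizing constants are learned through $\psi$.

More generally, a pair $z=(\rho,v)$ with $\rho\ge0$ and $\rho,\rho v\in L_1(Q)$ is *admissible* if there is $r$ with $r\rho\in L_1(Q)$ and
$$\iint\big(\partial_t\phi+\langle v,\nabla\phi\rangle+r\phi\big)\rho=\int\phi(1,\cdot)\rho_D-\int\phi(0,\cdot)\rho_Z\quad\text{for all }\phi\in C_c^1(Q). \tag{3}$$
We identify $v$ and $r$ up to $\rho$-null sets, and call the pair *exact* if $r=0$. For a convex function $g\ge0$ that vanishes only at $0$, the loss is
$$L(z)=\iint g(r)\,\rho .$$
Thus the collocation points are weighted by the current curve. The *absolute loss* $g(r)=|r|$ directly bounds the sampling error: for smooth pairs on the torus, differentiating $\rho_t(\varphi_t)\det\nabla\varphi_t$ gives $\|\varphi_{1\sharp}\rho_Z-\rho_D\|_{L_1}\le\iint|r|\rho$.

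**The training dynamics.** Training starts at $z^0=(\bar\rho,0)$. We give $v$ the learning rate $1$ and $f$ the learning rate $1/\varepsilon$, that is, we use the metric $\iint(\|\delta v\|^2+\varepsilon|\delta f|^2)\rho$. With $\xi=g'(r)$, integration by parts yields the gradient flow in the training time $\tau$:
$$\partial_\tau v=\nabla\xi,\qquad \varepsilon\,\partial_\tau\log\rho=\partial_t\xi+\langle v,\nabla\xi\rangle+r\xi-g(r). \tag{4}$$

As is customary for nonsmooth gradient flows (Ambrosio et al., 2008), we define the dynamics by implicit Euler steps. Let
$$D(z|z')=\frac12\iint\|v-v'\|^2\rho+\varepsilon\iint\Big(\rho\log\frac{\rho}{\rho'}-\rho+\rho'\Big),$$
which agrees with half the above metric to second order. For a step size $h>0$, set $z_0=z^0$ and
$$z_{k+1}\in\operatorname*{arg\,min}_{z\text{ admissible}}\ \big\{hL(z)+D(z|z_k)\big\}. \tag{5}$$
All our bounds depend on $h$ and $k$ only through $\tau=kh$.

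### 2.2 Training meets Mirror Descent

The loss is not convex in $(\psi,v)$. It is convex in $(\rho,m)$, where $m=\rho v$, because $r\rho=\partial_t\rho+\nabla\cdot m$. The training metric is compatible with these variables:
$$\operatorname{Hess}\Big(\frac{\|m\|^2}{2\rho}+\varepsilon\rho\log\rho\Big)[\delta\rho,\delta m]=\rho\,\|\delta v\|^2+\varepsilon\rho\,|\delta f|^2 .$$
Hence (4) is the mirror flow of a convex function. Its potential is
$$\Phi(z):=D(z|z^0),$$
and $D$ is the associated Bregman divergence. For a smooth solution $z^\tau$ of (4) on the torus and an exact pair $\tilde z=(\tilde\rho,\tilde v)$ with $\Phi(\tilde z)<\infty$, testing (3) with $\xi$ for both pairs gives
$$\frac{d}{d\tau}D(\tilde z|z^\tau)=-L(z^\tau)-\iint\big(r\xi-g(r)\big)\tilde\rho\le-L(z^\tau). \tag{6}$$
So the speed of training is governed by the best exact curve, however bad the initial one is.

For the absolute loss we have $\xi\in\operatorname{Sign}(r)$, where $\operatorname{Sign}(0)=[-1,1]$, and the term $r\xi-g(r)$ vanishes. With $u=\int_0^\tau\xi$, the system (4) then integrates to
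$$z=z[u]:=\Big(\bar\rho\,\exp\frac{\partial_tu+\frac12\|\nabla u\|^2}{\varepsilon},\ \nabla u\Big),\qquad\partial_\tau u\in\operatorname{Sign}(r). \tag{7}$$
Although $f$ and $v$ are trained as independent functions, a single potential determines both.

## 3 The Learned Interpolation

Our bounds involve the constants
$$B=\frac d3+\varepsilon(d+6H),\qquad\Gamma=\Big(1+\frac{\varepsilon\Lambda}{6}\Big)W_2^2(\rho_Z,\rho_D)+\frac\varepsilon3J. \tag{8}$$
The limit of training is described by the *planning problem*
$$\min_{(\rho,v)\text{ exact}}\ \int_0^1\Big(\frac12\|v_t\|^2_{L_2(\rho_t)}+\varepsilon\,\mathrm{KL}(\rho_t|\bar\rho_t)\Big)dt, \tag{9}$$
that is, by minimizing $\Phi$ over exact pairs. All proofs are given in the appendix.

### 3.1 Absolute Loss

**Theorem 1.** *Let $\Omega=\mathbb T^d$, $g(r)=|r|$ and $\varepsilon>0$. There are $u^\tau\in C^1(Q)$, $\tau\ge0$, with $u^0=0$, such that the pairs $z^\tau=(\rho^\tau,v^\tau)=z[u^\tau]$ are admissible, with residuals $r^\tau$, and the following holds.*

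1. *For every $h>0$, the scheme (5) has a unique solution, namely $z_k=z^{kh}$. The family solves (7) in the sense that*
$$\frac{u^\tau-u^\sigma}{\tau-\sigma}\in\operatorname{Sign}(r^\tau)\quad\text{a.e., for all }0\le\sigma<\tau .$$
2. *The pair $z^\tau$ is the unique minimizer of $\Phi+\tau L$.*
3. *The sets $O^\tau=\{|u^\tau|<\tau\}$ increase with $\tau$. We have $r^\tau=0$ a.e. on $O^\tau$, and $z^\tau=z^0$ outside $O^\tau$.*
4. *For every $\tau>B/2$, the loss is zero and $z^\tau$ is the unique solution $z^*=(\rho^*,v^*)$ of (9). This pair is smooth, so the flow of $v^*$ maps $\rho_Z$ exactly to $\rho_D$.*

By part 2, stopping at time $\tau$ is the same as regularizing the loss by $\Phi/\tau$. By part 3, training advances as a front in space and time. Behind the front, (1) holds exactly, and ahead of it the model is still at its initialization.

**Theorem 2.** *In the setting of Theorem 1, for all $\tau\ge0$,*
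$$\int_0^1\|v_t^\tau\|^2_{L_2(\rho_t^\tau)}dt\le\Gamma,\qquad\max_Q\|v^\tau\|^2\le(132+16\varepsilon\Lambda)B+\varepsilon H^2 .$$
*The field $v^*$ is the velocity field of minimal norm of the curve $\rho^*$, and*
$$\max_{t\in[0,1]}\|v_t^*\|^2_{L_2(\rho_t^*)}\le\Gamma+6\varepsilon H+\tfrac18\varepsilon^2\Lambda H .$$

The ratio of the learning rates decides which curve is learned. As $\varepsilon\to0$, the action of $z^*$ tends to the least possible value $W_2^2(\rho_Z,\rho_D)$. As $\varepsilon\to\infty$, comparison in (9) with the linear interpolation gives $\int_0^1\mathrm{KL}(\rho_t^*|\bar\rho_t)\,dt\to0$.

**Relation to the Poisson equation.** Put $\ell=\log\bar\rho$. For smooth $u$, the residual of $z[u]$ is
$$\mathcal R[u]=\frac1\varepsilon\Big(\partial_t^2u+2\langle\nabla u,\nabla\partial_tu\rangle+\langle\nabla u,\nabla^2u\,\nabla u\rangle\Big)+\Delta u+\langle\nabla\ell,\nabla u\rangle+\partial_t\ell. \tag{10}$$
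Without the first term, $\mathcal R[u]=0$ is the family of Poisson equations of Chemseddine et al., in which each time $t$ is treated separately. Learning the curve adds a second derivative in the direction $(1,v)$ and makes the equation elliptic in space and time jointly. Our estimates use this ellipticity in place of a Poincaré inequality.

### 3.2 Squared and General Losses

We now allow weight decay, that is, we replace $L$ in (5) by $L+\lambda\Phi$ with $\lambda\ge0$. Any $\lambda>0$ guarantees that the steps exist.

**Theorem 3.** *Let $\Omega=\mathbb R^d$ or $\mathbb T^d$, and assume $g(r)/|r|\to\infty$ as $|r|\to\infty$. For $\lambda>0$, the scheme has a unique solution. For $\lambda\ge0$, every solution satisfies, with $\tau=kh>0$,*
$$\tau L(z_k)+\lambda\tau\,\Phi(z_k)+D(\tilde z|z_k)\le(1+\lambda\tau)\,\Phi(\tilde z)\quad\text{for all exact }\tilde z. \tag{11}$$
*In particular,*
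$$L(z_k)\le\Big(\lambda+\frac1\tau\Big)\frac\Gamma2 .$$
*If $\lambda\to0$ and $\lambda\tau\to\infty$, then $(\rho_k,\rho_kv_k)$ converges weakly in $L_1(Q)$ to $(\rho^*,\rho^*v^*)$, where $z^*$ is the unique solution of (9).*

For instance, $\lambda=1/\tau$ gives loss at most $\Gamma/\tau$ and action at most $2\Gamma$. The theorem covers $g(r)=r^2$ and $g(r)=|r|+r^2$. Its proof uses only the lower bound $-\Lambda I$ on the Hessians, so it also applies to quartic many-well energies.

## 4 An Example: Linear versus Learned Interpolation

On $\mathbb T^d$, let $f_Z=0$ and
$$f_D(x)=b\sin^2(2\pi x_1)+\cos(2\pi x_1).$$
The target has two wells of unequal weight, separated by barriers of height about $b$. Training along the linear interpolation means restricting (5) to $\rho=\bar\rho$. The following lower bound uses the same test function mechanism as Chen and Liu (2026).

**Proposition 4.** *Let $g(r)=|r|$ or $g(r)=r^2$, and let $b$ be sufficiently large. For every $h>0$, the iterates along the linear interpolation satisfy $\iint|r_k|\bar\rho\ge1/10$ as long as $kh\le e^{b/3}$. Every exact pair $(\bar\rho,v)$ has action at least $e^{b/3}$.*

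In contrast, take the learned interpolation with the absolute loss and $\varepsilon=1$. Here $H=b+2$ and $\Lambda=O(b)$. By Theorems 1 and 2, the loss is zero at time $d+3b+6$, and the velocity is bounded by a polynomial in $b$ and $d$ throughout training.

## 5 Conclusions

**Discussion.** Learning the interpolation does more than enlarge the model. In the $L_2(\rho_t)$ geometry it turns training into a mirror descent whose potential contains the Wasserstein action. This removes the exponential dependence on barriers from both the training time and the velocity, and it singles out one of the infinitely many curves with zero loss.

**Limitations and Outlook.** Our results concern population gradients in function space, with collocation points weighted by the current curve and with these weights included in the gradient. They do not cover finite networks, or unweighted collocation along model trajectories. In particular, they do not yield a polynomial-time sampler for all smooth targets, which is impossible (He and Zhang, 2025). The exact solution is proved for the absolute loss on the torus. For the squared loss without weight decay, existence of the dynamics and the identity of its limit remain open.

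## A Appendix

We construct $u^\tau$ as a solution of $\mathcal R[u]=0$ between the obstacles $-\tau$ and $\tau$. Sections A.1–A.4 take place on the torus.

### A.1 Prerequisites

Let $G=\sqrt{2\Lambda H}$. Then $\ell=\log\bar\rho$ satisfies
$$|\ell|\le H,\quad|\partial_t\ell|\le2H,\quad|\partial_t^2\ell|\le H^2,\quad\|\nabla\ell\|\le G,\quad\|\nabla\partial_t\ell\|\le2G,\quad\|\nabla^2\ell\|\le\Lambda. \tag{12}$$
Indeed, $U=f_D-f_Z$ has oscillation at most $2H$, and we have $\partial_t\ell=\mathbb E_{\bar\rho_t}[U]-U$ and $\partial_t^2\ell=-\operatorname{Var}_{\bar\rho_t}(U)$. The gradient bounds hold because a gradient step of size $1/\Lambda$ lowers an energy $f$ by at least $\|\nabla f\|^2/(2\Lambda)$.

For a function $u$, write
$$q=\tfrac12\|\nabla u\|^2,\qquad w=\partial_tu+q,\qquad\rho=\bar\rho\,e^{w/\varepsilon},\qquad\mathcal D=\partial_t+\langle\nabla u,\nabla\,\cdot\,\rangle .$$
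Then $\mathcal R[u]=\varepsilon^{-1}\mathcal Dw+\Delta u+\mathcal D\ell$ and $\mathcal Dq=\langle\nabla u,\nabla w\rangle$. For a smooth function $\beta$ with $\beta'>0$ and $\beta(0)=0$, we consider
$$\mathcal R[u]=\beta(u)\ \text{ in }Q,\qquad w=0\ \text{ for }t\in\{0,1\}. \tag{13}$$
The boundary condition says that $\rho$ has the end points $\rho_Z$ and $\rho_D$. Thus $z[u]$ is admissible with residual $r=\beta(u)$. The linearization of $\mathcal R$ at $u$ is
$$\mathcal A\phi=\varepsilon^{-1}\mathcal D(\mathcal D\phi)+\Delta\phi+\langle\nabla\ell+\varepsilon^{-1}\nabla w,\nabla\phi\rangle .$$
Its principal symbol $\varepsilon^{-1}(\zeta_0+\langle\nabla u,\zeta\rangle)^2+\|\zeta\|^2$ is positive definite, uniformly when $\nabla u$ is bounded.

**Lemma A.1.** *Let $u,\hat u\in C^2(Q)$, and let $u-\hat u$ attain its maximum at $y$. If $y$ is a boundary point, assume that both functions satisfy the boundary condition at $y$. Then $\mathcal R[u](y)\le\mathcal R[\hat u](y)$.*

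*Proof.* The spatial gradients agree at $y$. So do the time derivatives, by maximality in the interior and by the boundary condition otherwise. The space-time Hessian of $u-\hat u$ is therefore nonpositive on a half-space of directions, and hence on all directions. The claim follows from (10). ∎

After multiplication by $\rho$, (13) becomes the equation $\partial_t\rho+\nabla\cdot(\rho\nabla u)=\rho\beta(u)$ in divergence form, with the conormal condition $\rho=\bar\rho$. We use the standard regularity theory for such problems (Ladyzhenskaya and Ural'tseva, 1968, Chapter 10; Lieberman and Trudinger, 1986) in the following form.

**Lemma A.2.** *Every $C^{2,\alpha}$ solution of (13) is smooth. If $\|u\|_{C^1}+\|\beta(u)\|_\infty\le M$, then $\|u\|_{C^{1,\alpha'}}\le C$, where $\alpha'>0$ and $C$ depend only on $M,d,\varepsilon$ and $\|\ell\|_{C^2}$. Each norm $\|u\|_{C^j}$ is bounded in terms of these quantities and of finitely many derivatives of $\ell$, and of $\beta$ on the range of $u$.*

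### A.2 Estimates without a Poincaré Inequality

**Lemma A.3.** *Every smooth solution of (13) satisfies $|\beta(u)|\le2H$, $\operatorname{osc}_Qu\le B$ and $|u|\le B$.*

*Proof.* Apply Lemma A.1 to $u$ and a constant at the maximum and the minimum of $u$. Since $\mathcal R[\mathrm{const}]=\partial_t\ell$ and $\beta$ increases, this gives $|r|\le2H$.

Let $c>2\varepsilon H$. If $u+ct^2$ had a maximum with $t<1$, Lemma A.1 would give $r\le-2c/\varepsilon+2H<-2H$ there. Arguing in the same way with the minimum of $u-c(1-t)^2$, we obtain
$$\max_Qu\le\max u(1,\cdot)+2\varepsilon H,\qquad\min_Qu\ge\min u(0,\cdot)-2\varepsilon H. \tag{14}$$

We connect the two ends by averaging over paths, as in Cardaliaguet (2015). Choose representatives of $x,y\in\mathbb T^d$ with $y-x\in[-\frac12,\frac12]^d$. Let $\eta$ be uniform on this cube and set
$$\gamma(t)=x+t(y-x)+2\min(t,1-t)\,\eta .$$
Then $\mathbb E\|\dot\gamma\|^2\le d/4+d/3$. The law $p_t$ of $\gamma(t)$ is uniform on a cube of side $2\min(t,1-t)$, so $\iint p\log p=d$.

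From $\frac d{dt}\int\rho_t=\int r\rho_t$ we get $\log\int\rho_t\le2H\min(t,1-t)$. Jensen's inequality gives $\int p_t\log\rho_t\le\int p_t\log p_t+\log\int\rho_t$. Therefore
$$\iint wp=\varepsilon\iint(\log\rho-\ell)\,p\le\varepsilon\big(d+\tfrac12H+H\big).$$
Since $\frac d{dt}u(t,\gamma(t))\le w(t,\gamma(t))+\frac12\|\dot\gamma\|^2$, it follows that
$$u(1,y)-u(0,x)\le d/3+\varepsilon\big(d+\tfrac32H\big).$$
Together with (14), this yields $\operatorname{osc}_Qu\le B$. Finally, $\iint\beta(u)\rho=0$ by (3), so $u$ has a zero. ∎

**Lemma A.4.** *Let $u$ be a smooth solution of (13) and $N=\max_Q\|\nabla u\|$. Then*
$$N^2\le(132+16\varepsilon\Lambda)B+\varepsilon H^2,\qquad|\partial_tu|\le\tfrac12N^2+\tfrac\varepsilon8(H^2+2GN).$$

*Proof.* Differentiating (13) in any coordinate of space or time gives
$$\mathcal A(\partial u)=\beta'(u)\,\partial u-\mathcal D(\partial\ell). \tag{15}$$

*Step 1: the time derivative.* By (12), $|\mathcal D\partial_t\ell|\le H^2+2GN$. Let $c>\frac\varepsilon2(H^2+2GN)$. At a negative interior minimum of $\partial_tu+ct(1-t)$ we would have $\partial_tu<0$, and hence by (15)
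$$0\le\mathcal A\big(\partial_tu+ct(1-t)\big)\le H^2+2GN-2c/\varepsilon<0 .$$
Likewise, $\partial_tu-ct(1-t)$ has no positive interior maximum. On the boundary, $\partial_tu=-q\in[-N^2/2,0]$. This proves the second claim.

*Step 2: an auxiliary function.* Let $\tilde u=u+2B(1-2t)$. By Lemma A.3, $|\tilde u|\le3B$, with $\tilde u>0$ at $t=0$ and $\tilde u<0$ at $t=1$. Consider a maximum point of
$$P=q+\frac{\tilde u^2}{2B},$$
and let $Y$ be the value there of $\mathcal D\tilde u=\partial_tu+\|\nabla u\|^2-4B$. At this point $\|\nabla u\|^2\ge N^2-9B$, so Step 1 gives
$$Y\ge\tfrac12N^2-13B-\tfrac\varepsilon8(H^2+2GN). \tag{16}$$

*Step 3: an upper bound for $Y$.* On the boundary, $\nabla w=0$, so $\mathcal Dq=0$ and $\mathcal DP=\tilde uY/B$. A maximum at $t=0$ requires $\mathcal DP\le0$, and one at $t=1$ requires $\mathcal DP\ge0$. In both cases $Y\le0$.

At an interior maximum, $\mathcal Dq=-\tilde uY/B$ and $\mathcal AP\le0$. We use the identity
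$$\mathcal A(\phi^2/2)=\phi\,\mathcal A\phi+\varepsilon^{-1}(\mathcal D\phi)^2+\|\nabla\phi\|^2 .$$
Combined with (12) and (15), it gives $\mathcal Aq\ge-2GN-\Lambda N^2$. From $\mathcal D\tilde u=w+q-4B$ we compute
$$\mathcal A\tilde u=r-\partial_t\ell+\tfrac2\varepsilon\mathcal Dq .$$
Since $|r-\partial_t\ell|\le4H$, we obtain
$$0\ge\mathcal AP\ge-2GN-\Lambda N^2-12H+\frac1{\varepsilon B}\Big(Y^2-\frac{2\tilde u^2}{B}Y\Big).$$
Now $2\tilde u^2/B\le18B$ and $2GN\le\Lambda N^2+2H$. Hence, in all cases,
$$Y\le18B+\sqrt{\varepsilon B\,(2\Lambda N^2+14H)}. \tag{17}$$

*Step 4: conclusion.* We have $\varepsilon H\le B/6$, and thus $\varepsilon G\le\sqrt{\varepsilon\Lambda B/3}$. So (16) and (17) imply
$$\tfrac12N^2\le33B+\tfrac18\varepsilon H^2+2N\sqrt{\varepsilon\Lambda B}\le33B+\tfrac18\varepsilon H^2+\tfrac14N^2+4\varepsilon\Lambda B .$$
This proves the first claim. ∎

### A.3 Existence of a Solution to the Obstacle Problem

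**Lemma A.5.** *Problem (13) has a smooth solution.*

*Proof.* Replace $f_Z,f_D$ by $\theta f_Z,\theta f_D$ with $\theta\in[0,1]$. This preserves (12). For $\theta=0$, the function $u=0$ is a solution.

The set of $\theta$ for which a solution exists is closed by Lemmas A.2–A.4. The linearized problem consists of the operator $\mathcal A-\beta'(u)$ and the oblique boundary operator $\mathcal D$. Since $\beta'>0$, it is uniquely solvable in $C^{2,\alpha}$ (Gilbarg and Trudinger, 2001, Section 6.7). By the implicit function theorem, the set is also open. ∎

**Proposition A.6.** *There are $u^\tau\in C^1(Q)$, $\tau\ge0$, which satisfy the boundary condition, $\operatorname{osc}_Qu^\tau\le B$ and the bounds of Lemma A.4, such that $z[u^\tau]$ is admissible and*
$$|u^\tau|\le\tau,\qquad u^\tau r^\tau=\tau|r^\tau|\ \text{ a.e.},\qquad|u^\tau-u^\sigma|\le|\tau-\sigma|. \tag{18}$$
*For $\tau>B$, the function $u^\tau$ is smooth.*

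*Proof.* For $\delta>0$, let $u^\tau_\delta$ solve (13) with
$$\beta^\tau_\delta(y)=e^{(y-\tau)/\delta}-e^{-(y+\tau)/\delta}.$$
The bound $|\beta_\delta^\tau(u^\tau_\delta)|\le2H$ implies $|u^\tau_\delta|\le\tau+\delta\log(1+2H)$.

For $a=\tau-\sigma>0$ we have $\beta^\tau_\delta(y-a)\le\beta^\sigma_\delta(y)\le\beta^\tau_\delta(y+a)$. At a maximum of $u^\tau_\delta-u^\sigma_\delta$, Lemma A.1 therefore gives
$$\beta^\tau_\delta(u^\tau_\delta)\le\beta^\sigma_\delta(u^\sigma_\delta)\le\beta^\tau_\delta(u^\sigma_\delta+a).$$
Hence $u^\tau_\delta-u^\sigma_\delta\le a$. The same argument at a minimum gives $u^\tau_\delta-u^\sigma_\delta\ge-a$.

By Lemmas A.2–A.4, the functions $u^\tau_\delta$ are bounded in $C^{1,\alpha'}$, uniformly in $\tau$ and $\delta$. They are also $1$-Lipschitz in $\tau$ for the supremum norm. A diagonal argument yields $\delta_n\to0$ such that $u^\tau_{\delta_n}\to u^\tau$ in $C^1$ for every $\tau$. The first and third properties in (18) follow.

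For fixed $\tau$, a subsequence of the residuals converges weakly-$*$ in $L_\infty$ to some $r^\tau$. Since $z[u^\tau_{\delta_n}]$ converges uniformly, (3) passes to the limit. On compact subsets of $\{u^\tau<\tau\}$, the positive term of the penalty tends to zero uniformly, so $r^\tau\le0$ there. Similarly, $r^\tau\ge0$ on $\{u^\tau>-\tau\}$. This is the second property in (18).

If $\tau>B$, then $\beta^\tau_\delta$ and all its derivatives tend to zero uniformly on $[-B,B]$. Lemma A.2 then bounds every $C^j$ norm uniformly for small $\delta$. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $u\in C^1(Q)$, and let $z=(\rho,v)$ be any admissible pair, with residual $r$. Expanding the square and the logarithm gives
$$D(z|z[u])=\Phi(z)-\iint\big(\partial_tu+\langle v,\nabla u\rangle\big)\rho+\varepsilon\iint\bar\rho\,(e^{w/\varepsilon}-1).$$
By (3), there is a finite constant $c(u)$, independent of $z$, such that
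$$D(z|z[u])=\Phi(z)+\iint u\,r\rho+c(u). \tag{19}$$

Take $u^\tau$ from Proposition A.6 and let $\sigma<\tau$. Where $r^\tau>0$, we have $u^\tau=\tau$ and $u^\sigma\le\sigma$, so (18) forces $u^\tau-u^\sigma=\tau-\sigma$. The case $r^\tau<0$ is symmetric. Thus
$$\xi:=\frac{u^\tau-u^\sigma}{\tau-\sigma}\in\operatorname{Sign}(r^\tau)\quad\text{a.e.}$$
Applying (19) to $u^\sigma$ and $u^\tau$, we find
$$(\tau-\sigma)L(z)+D(z|z^\sigma)=D(z|z^\tau)+(\tau-\sigma)\iint\big(|r|-\xi r\big)\rho+c(u^\sigma)-c(u^\tau).$$
The first two terms on the right are nonnegative and vanish at $z=z^\tau$. The first vanishes nowhere else. So $z^\tau$ is the unique minimizer of the left-hand side. This proves part 1 by induction, and part 2 by taking $\sigma=0$.

The monotonicity of $O^\tau$ and the vanishing of $r^\tau$ on it follow from (18). A point outside $O^\tau$ is a global extremum of $u^\tau$. There $\nabla u^\tau=0$ and $\partial_tu^\tau=0$, where the boundary condition is used if $t\in\{0,1\}$. This proves part 3.

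By (3), $\iint r^\tau\rho^\tau=0$. If $r^\tau\ne0$, it therefore takes both signs, so $u^\tau$ attains both $\tau$ and $-\tau$. This requires $2\tau\le B$. For $\tau>B/2$, the pair $z^\tau$ is thus exact, and by part 2 it is the unique solution of (9). Choosing $\tau>B$ shows that this solution is smooth. ∎

The next lemma holds on both $\mathbb T^d$ and $\mathbb R^d$.

**Lemma A.7.** *There is an exact pair $\tilde z$ with $\Phi(\tilde z)\le\Gamma/2$.*

*Proof.* Let $\tilde z$ be the Wasserstein geodesic from $\rho_Z$ to $\rho_D$ with its minimal velocity field. Its action is $W^2:=W_2^2(\rho_Z,\rho_D)$. For fixed $t$, the functional $\mathrm{KL}(\cdot|\bar\rho_t)$ is $(-\Lambda)$-convex along this geodesic (Villani, 2009, Chapter 17), so
$$\mathrm{KL}(\tilde\rho_t|\bar\rho_t)\le(1-t)\mathrm{KL}(\rho_Z|\bar\rho_t)+t\,\mathrm{KL}(\rho_D|\bar\rho_t)+\tfrac\Lambda2t(1-t)W^2 .$$
By Hölder's inequality, $\bar\rho_t\ge\rho_Z^{1-t}\rho_D^t$. Hence the first two terms sum to at most $t(1-t)J$. Integration over $t$ gives the claim. ∎

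*Proof of Theorem 2.* By part 2 of Theorem 1 and Lemma A.7, $\Phi(z^\tau)\le\Gamma/2$. This bounds the action. The pointwise bound is contained in Proposition A.6.

Write $z^*=(\rho,v)=z[u]$ with $u$ smooth. If $(\rho,\hat v)$ is also exact, testing (3) with $a(t)u$ shows that $\int\langle\hat v_t-v_t,v_t\rangle\rho_t=0$ for a.e. $t$. So $v_t$ has minimal norm.

For the last bound, put
$$e(t)=\int q\,\rho_t,\qquad\kappa(t)=\mathrm{KL}(\rho_t|\bar\rho_t)=\frac1\varepsilon\int w\,\rho_t,\qquad S(t)=\int\rho_t\log\rho_t .$$
Exactness gives $\frac d{dt}\int\phi\,\rho_t=\int(\mathcal D\phi)\rho_t$ for smooth $\phi$. Thus $S'=-\int\Delta u\,\rho_t$. Since $\mathcal D\Delta u=\Delta w-\|\nabla^2u\|_F^2$, we get
$$S''\ge-\int\Delta w\,\rho_t=\varepsilon\int\langle\nabla\log\rho_t-\nabla\ell,\nabla\log\rho_t\rangle\rho_t\ge-\frac{\varepsilon G^2}4 .$$
As $S(0),S(1)\le H$, it follows that $\kappa\le S+H\le2H+\varepsilon\Lambda H/16$. Furthermore,
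$$(e-\varepsilon\kappa)'=-\int\partial_tw\,\rho_t=\varepsilon\int\partial_t\ell\,\rho_t,$$
which has modulus at most $2\varepsilon H$. Comparing $e-\varepsilon\kappa$ with its time average, which is at most $\Gamma/2$, gives $e(t)\le\Gamma/2+\varepsilon H+\varepsilon\kappa(t)$. This is the claim. ∎

### A.5 Proof of Theorem 3

Convex combinations are taken in the variables $(\rho,\rho v,\rho r)$. In these variables the admissible pairs form a convex set, and $F=L+\lambda\Phi$ is convex. For $z_{(s)}=(1-s)z_a+sz_b$, a pointwise computation gives
$$(1-s)D(z_a|z')+sD(z_b|z')=D(z_{(s)}|z')+(1-s)D(z_a|z_{(s)})+sD(z_b|z_{(s)}). \tag{20}$$
In particular, the steps of the scheme and problem (9) have at most one minimizer of finite value.

*The estimate.* We may assume $\Phi(\tilde z)<\infty$. Suppose inductively that $D(\tilde z|z_k)<\infty$. Compare $z_{k+1}$ with $z_{(s)}=(1-s)z_{k+1}+s\tilde z$. Minimality, convexity of $F$ and (20) give, after division by $s$,
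$$hF(z_{k+1})+D(z_{k+1}|z_k)+D(\tilde z|z_{(s)})\le hF(\tilde z)+D(\tilde z|z_k).$$
By Fatou's lemma, $D(\tilde z|z_{k+1})\le\liminf_{s\to0}D(\tilde z|z_{(s)})$. Hence
$$hF(z_{k+1})+D(\tilde z|z_{k+1})\le h\lambda\Phi(\tilde z)+D(\tilde z|z_k).$$
Comparison of each iterate with its predecessor shows that $F(z_k)$ is nonincreasing for $k\ge1$. Summation yields (11), and Lemma A.7 gives the bound on the loss.

*Compactness.* Consider admissible pairs on which $\Phi$ and $L$ are bounded. The entropy bound makes $\rho/\bar\rho$ uniformly integrable with respect to $\bar\rho$. For a measurable set $E\subset Q$ and $M>0$,
$$\iint_E\|v\|\rho\le\Big(2\Phi(z)\iint_E\rho\Big)^{1/2},\qquad\iint_E|r|\rho\le M\iint_E\rho+L(z)\sup_{|y|>M}\frac{|y|}{g(y)} .$$
By the Dunford–Pettis theorem, the triples $(\rho,\rho v,\rho r)$ form a relatively weakly compact set in $L_1(Q)$. Equation (3) is linear in them and passes to weak limits.

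The functionals $L$, $\Phi$ and $D(\cdot|z_k)$ have nonnegative, convex, lower semicontinuous integrands in these variables. Here the kinetic and loss integrands are set to $+\infty$ when $\rho=0$ and the corresponding momentum or source is nonzero. The functionals are therefore weakly lower semicontinuous, and weak limits are admissible.

*Existence and convergence.* For $\lambda>0$, the pair of Lemma A.7 is a competitor of finite value in each step, and $\Phi$ and $L$ are bounded along minimizing sequences. So every step has a minimizer.

Let $\Phi^*$ be the infimum in (9). By (11),
$$L(z_k)\le\Big(\lambda+\frac1\tau\Big)\Phi^*,\qquad\Phi(z_k)\le\Big(1+\frac1{\lambda\tau}\Big)\Phi^* .$$
If $\lambda\to0$ and $\lambda\tau\to\infty$, every weak cluster point is thus exact and satisfies $\Phi\le\Phi^*$. Compactness and uniqueness give the asserted convergence. ∎

### A.6 Proof of Proposition 4

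Choose a smooth function $\chi(x_1)\in[0,1]$ that equals $0$ on $[-\frac16,\frac16]$ and $1$ on $[\frac13,\frac23]$. By Laplace's method, $\int\chi\bar\rho_t\to(1+e^{-2t})^{-1}$ as $b\to\infty$, for each $t>0$. Hence $\int\chi(\bar\rho_1-\bar\rho_{1/2})\ge0.14$ for large $b$.

On the support of $\nabla\chi$ we have $\sin^2(2\pi x_1)\ge3/4$, so $\bar\rho_t\le C\sqrt b\,e^{-3b/8}$ there for $t\ge1/2$. Testing $\partial_t\bar\rho+\nabla\cdot(\bar\rho v)=r\bar\rho$ with $\chi$ over $[\frac12,1]$ gives
$$0.14\le\iint|r|\bar\rho+C\,b^{1/4}e^{-3b/16}\Big(\iint\|v\|^2\bar\rho\Big)^{1/2}. \tag{21}$$
For $r=0$, this is the bound on the action, because $3/8>1/3$.

Each step of the scheme satisfies $\frac12\iint\|v_{k+1}-v_k\|^2\bar\rho\le h\big(L(z_k)-L(z_{k+1})\big)$. Summation and the Cauchy–Schwarz inequality give
$$\iint\|v_k\|^2\bar\rho\le2kh\,L(z^0)\le2kh\,(b+2)^2 .$$
For $kh\le e^{b/3}$, the last term in (21) therefore tends to zero as $b\to\infty$, uniformly in $h$ and $k$. ∎
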